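# HESSIAN GROUPS AND THE RIGIDITY OF NESTEROV–TODD SCALINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be an irreducible regular convex cone of dimension $n\ge2$, and let $F$ be any self-concordant barrier functional for $K$. We prove three statements. 1. The closed group generated by the operators $F''(x)^{-1}F''(y)$ is the full group $Gl_n^+(\mathbb R)$, unless $K$ is symmetric and $F=-c_1\ln\det+c_0$. 2. If a closed set of positive definite matrices is stable under positive multiples and geometric means, and approximates all Hessians of $F$ up to a bounded factor, then it contains all Hessians of the canonical barrier of $K$. 3. If such a set has empty interior, then $K$ is symmetric and the set consists precisely of its Nesterov–Todd scalings. In statements 2 and 3 the factor may even grow like a small, dimension-dependent power of the inverse distance to the boundary, and we give corresponding results for reducible cones. Statement 1 follows from a classification of the groups generated in this way by arbitrary $\mathcal C^3$ functions with positive definite Hessian on convex domains.

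**Key words.** conic programming, self-scaled barrier functionals, symmetric cones, geometric mean, canonical barrier, interior-point methods.

**AMS subject classification.** Primary: 90C25, 52A41. Secondary: 90C51, 17C20, 53A15.

## 1 Introduction

### 1.1 Towards a Classification of Scalings

The primal-dual methods of Nesterov and Todd [25, 26] compute their search directions from a *scaling*, a positive definite operator $F''(w)$, where $F$ is a self-scaled barrier. On a cone of dimension $n$ these operators fill only an $n$-dimensional part of the $n(n+1)/2$-dimensional set of positive definite operators. In semidefinite programming they are the congruences $X\mapsto WXW$. This small set is closed under the matrix geometric mean: the scaling at a primal-dual pair $(x,s)$ is the geometric mean of the primal Hessian at $x$ and the inverse of the dual Hessian at $s$.

Self-scaled barriers exist exactly on symmetric cones [12, 25]. Hauser [13] proved that on the semidefinite cone they all have the form $-c_1\ln\det+c_0$, by studying the closed group generated by their Hessians. The classification was completed by Hauser and Lim [15], Hauser and Güler [14], and Schmieta [30].

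These theorems determine the solutions of the Nesterov–Todd axioms. They do not say whether another cone might have a comparably small and stable supply of scalings, because an algorithm needs much less than the axioms. In Tunçel's framework for general cones [32, 23, 7], a scaling need not be the Hessian of any barrier. On the central path it is only required to agree with the Hessian up to a bounded factor and to map $x$ to $s$.

This article answers the question for families of scalings that are closed under the geometric mean. The precise terms are in Definition 1.2. Suppose that $K$ is irreducible and that such a family approximates the Hessians of some self-concordant barrier for $K$. Our main result, Theorem 3.8, says that either the family has the full dimension $n(n+1)/2$, or $K$ is symmetric and the family is that of Nesterov and Todd. The approximation error may be unbounded, as long as it is $o(\chi^{1/n^2})$, where $\chi$ is the condition number of the point. We assume nothing about the boundary of $K$ or about its automorphisms, and we also treat reducible cones.

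The proof has an algebraic and an analytic part. The algebraic part also determines the group generated by the Hessians of any $\mathcal C^3$ function with positive definite Hessian on a convex domain (Theorem 3.3). This group is a product of general linear groups, special linear groups, symplectic groups and automorphism groups of symmetric cones, all taken connected. The analytic part is a maximum principle which turns approximation into exact containment: the family must contain every Hessian of the canonical barrier (Theorem 3.7).

Several earlier results are related to ours. It is known that certain exact properties of self-scaled barriers do not extend beyond symmetric cones; see [7, §1], [23, §6], and Walsh's theorem on gauge-reversing maps [33]. Hildebrand [18] identified the functions with parallel third derivative in terms of Jordan algebras. The list in Theorem 3.3 mirrors Berger's list of Kähler holonomy groups [2], and we derive it from the classification of Cartan [3] and Kobayashi and Nagano [20]. Catanese and Di Scala [4] used holonomy in a similar spirit to characterise compact quotients of tube domains.

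The closest relatives of Theorem 3.8 that we know are Benoist's Zariski density theorem for divisible convex sets [1] and the rigidity theorems for invariant convex sets of Kleiner and Leeb [19] and Quint [27]. Those theorems assume a group action, whereas the cones considered here may have no automorphisms except dilations. Our maximum principle builds on two known ideas. An affine sphere has a harmonic map into the positive definite matrices (see e.g. [21]), and distance functions become subharmonic along harmonic maps into spaces of nonpositive curvature [31]. The additional ingredient is a uniform strictness estimate, which comes from the unit element of the algebra defined by the third derivative.

### 1.2 Barriers and Scaling Families

Let $E$ be a Euclidean space of dimension $n$. A cone $K\subset E$ is *regular* if it is closed, convex and pointed and has nonempty interior $K^\circ$. It is *irreducible* if it is not a direct sum of cones in two complementary nonzero subspaces.

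By a *barrier* for $K$ we mean a $\nu$-self-concordant barrier $F\in\mathcal C^3(K^\circ)$ in the sense of [24], for some finite $\nu$. Logarithmic homogeneity is assumed only where stated. For $x\in K^\circ$ put

$$\|h\|_x:=\langle F''(x)h,h\rangle^{1/2},\qquad |h|_x:=\min\{t\ge0: tx\pm h\in K\}.$$

The following inequalities are standard [24, Chapter 2]:

$$|h|_x\le\|h\|_x\ \ (h\in E),\qquad \|h\|_x\le -F'(x)[h]\ \ (h\in K),\qquad -F'(x)[x]\le\nu. \tag{1.1}$$

Applying the second of them to $tx\pm h$ and adding, we obtain

$$|h|_x\le\|h\|_x\le\nu|h|_x\qquad\forall h\in E. \tag{1.2}$$

Hence the Hessians of any two barriers for $K$ agree up to a bounded factor.

**Theorem 1.1 (Cheng–Yau [6], Hildebrand [17], Fox [9]).** *Every regular cone $K\subset E$ has a smooth, logarithmically homogeneous barrier $\Phi$ with parameter $n$ such that $\ln\det\Phi''=2\Phi$.* □

The functional $\Phi$ is called the *canonical barrier* of $K$.

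Let $\Sigma$ be the space of symmetric operators on $E$, and $\Sigma_{++}$ the set of positive definite ones. The *geometric mean* $A\#B$ of $A,B\in\Sigma_{++}$ is the unique $X\in\Sigma_{++}$ with $XA^{-1}X=B$.

It is the only rule $m(A,B)$ for combining two scalings that commutes with congruences and treats primal and dual alike, in the sense that $m(B^{-1},A^{-1})=m(A,B)^{-1}$. Indeed, congruence by $X=A\#B$ takes $(B^{-1},A^{-1})$ to $(A,B)$. So $m(A,B)=Xm(A,B)^{-1}X$, which forces $m(A,B)=X$.

Fix $e\in K^\circ$ and define the *condition number* of $x\in K^\circ$ by

$$\chi(x):=|x|_e\,|e|_x.$$

For the semidefinite cone and $e=I$ this is the usual condition number. On a compact base of $K$ it is comparable to the inverse distance to the boundary. For $A,B\in\Sigma_{++}$, let $\operatorname{cond}(B^{-1}A)$ be the ratio of the largest to the smallest eigenvalue of $B^{-1}A$.

**Definition 1.2.** A *scaling family* is a nonempty, relatively closed set $\mathcal Y\subset\Sigma_{++}$ that is stable under multiplication by positive numbers and under $\#$. It *tracks* a regular cone $K$ of dimension $n\ge2$ if

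$$\kappa(x):=\inf_{T\in\mathcal Y}\operatorname{cond}\big(T^{-1}F''(x)\big)=o\big(\chi(x)^{1/n^2}\big)\qquad\text{as }\chi(x)\to\infty, \tag{1.3}$$

where $F$ is a barrier for $K$.

This condition does not depend on $e$ or, by (1.2), on $F$. It holds in particular if $\kappa$ is bounded.

**Definition 1.3.** Let $D\subset E$ be open and convex, and let $F\in\mathcal C^3(D)$ have positive definite Hessian. The *Hessian group* $G(F)$ is the closed subgroup of $Gl(E)$ generated by the operators $F''(x)^{-1}F''(y)$, $x,y\in D$.

### 1.3 Notation and Conventions

Operators carry the inner product $A\bullet B=\operatorname{tr}(AB^T)$ and its norm $\|\cdot\|$. We write $Gl^+(E)$ and $\mathrm{Aut}(K)_0$ for the identity components of $Gl(E)$ and $\mathrm{Aut}(K)$.

A linear change of variables acts on Hessians and scalings by a congruence and on Hessian groups by a conjugation. It changes the equation in Theorem 1.1 only by an additive constant. We may therefore normalise any one Hessian or scaling to be $I$.

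By a *product* on $E$ we mean a commutative bilinear map $u\circ v=L_uv$. We write $P(v):=2L_v^2-L_{v^2}$. The irreducible symmetric cones are the cones of squares of the simple Euclidean Jordan algebras. For such an algebra, with unit $\mathbf 1$ and cone $K$, we use the following facts [8, 29].

- The interior $K^\circ$ is the component of $\mathbf 1$ in $\{v:P(v)\text{ invertible}\}$. It equals $\exp E$, and $P(\exp v)=\exp(2L_v)$.
- An inner product for which all $L_v$ are symmetric has the form $c\operatorname{tr}(u\circ v)$. With respect to it, the Hessian of $-c\ln\det$ at $w$ is $P(w)^{-1}$.
- The Lie algebra of $\mathrm{Aut}(K)$ is spanned by the $L_v$ and their commutators.

The *Nesterov–Todd family* $\mathcal N(K)$ is the set of Hessians of $-\ln\det$ on $K^\circ$. In the above inner product, $\mathcal N(K)=\{\exp L_v:v\in E\}$. It is a scaling family of dimension $n$.

## 2 Structure Theorems for Self-Adjoint Linear Lie Algebras

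This section collects the classical results that we need and adapts them to products on $E$.

Give $\Sigma_{++}$ the Riemannian metric $\operatorname{tr}(A^{-1}UA^{-1}V)$. Congruences are isometries, the geodesics are the curves $t\mapsto g\exp(tU)g^T$ with $U\in\Sigma$, and $A\#B$ is the midpoint of $A$ and $B$. Being closed, a scaling family is therefore geodesically convex.

A Lie algebra $\mathfrak g\subset\mathfrak{gl}(E)$ is *self-adjoint* if it is stable under transposition. For such an algebra we always write $\mathfrak p:=\mathfrak g\cap\Sigma$.

**Theorem 2.1 (Cartan, Mostow; see [22] and [16, §IV.7]).** *Let $\mathfrak g$ be self-adjoint, and let $G$ be the connected Lie subgroup of $Gl(E)$ with Lie algebra $\mathfrak g$. Then*

$$\exp\mathfrak p=\{gg^T:g\in G\}.$$

*This set is a closed totally geodesic submanifold of $\Sigma_{++}$, and its tangent space at $A$ is $T_A=A^{1/2}\mathfrak pA^{1/2}$. Every connected totally geodesic submanifold through $I$ is an open subset of a set of this form.* □

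We note two consequences. Since $A^{1/2}\in G$, we have

$$A^{-1}T_A\subset\mathfrak g\qquad\forall A\in\exp\mathfrak p. \tag{2.1}$$

Moreover, if $A(s,t)$ is a $\mathcal C^2$ map into $\exp\mathfrak p$, then its covariant second derivative is tangent:

$$A_{st}-\tfrac12\big(A_sA^{-1}A_t+A_tA^{-1}A_s\big)\in T_A. \tag{2.2}$$

**Lemma 2.2.**

*i) Let $\mathcal T\subset\Sigma_{++}$ be connected and contain $I$. The closed group generated by $\mathcal T$ is connected, its Lie algebra $\mathfrak g$ is self-adjoint, and $\mathcal T\subset\exp\mathfrak p$.*

*ii) Let $\mathcal Y$ be a scaling family containing $I$. There is a self-adjoint $\mathfrak g$ such that $\mathcal Y\subset\exp\mathfrak p$ and $\mathcal Y$ has interior points relative to $\exp\mathfrak p$.*

*Proof.* i) The generating set is connected, contains $I$ and consists of symmetric operators. So the group is connected and stable under transposition. For $A\in\mathcal T$, Theorem 2.1 gives $A^2=AA^T\in\exp\mathfrak p$, whence $\ln A\in\mathfrak p$.

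ii) A closed connected convex subset of a Riemannian manifold is the closure of a connected totally geodesic submanifold [5, Theorem 1.6]. By Theorem 2.1, this submanifold is open in a congruent copy of some $\exp\mathfrak p'$. The copy is closed, so it contains $\mathcal Y$, and in particular $I$. Being complete and totally geodesic, it is itself of the form $\exp\mathfrak p$. □

The set $\exp\mathfrak p$ in part ii) is the smallest complete totally geodesic submanifold containing $\mathcal Y$. This description does not require $I\in\mathcal Y$, and we call the set the *hull* of $\mathcal Y$.

The *second prolongation* $\mathfrak g^{(2)}$ is the space of symmetric trilinear maps $Q:E^3\to E$ with $Q(u,v,\cdot)\in\mathfrak g$ for all $u,v$. Equivalently, it is the space of homogeneous cubic maps $E\to E$ whose Jacobian lies in $\mathfrak g$ at every point. We write $\mathfrak{csp}$ for the sum of a symplectic algebra and the scalars.

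**Theorem 2.3 (Cartan [3], Kobayashi–Nagano [20]; see [11, Theorem 1.1]).** *Let $\mathfrak g\subset\mathfrak{gl}(V)$ be a complex Lie algebra acting irreducibly on a finite-dimensional complex vector space $V$. If $\mathfrak g^{(2)}\ne0$, then $\mathfrak g$ is $\mathfrak{gl}(V)$, $\mathfrak{sl}(V)$, $\mathfrak{sp}(V)$ or $\mathfrak{csp}(V)$.* □

**Lemma 2.4.**

*i) Let $\mathfrak g$ be self-adjoint and irreducible on $E$. Suppose that $E$ has a nonzero product with $L_u\in\mathfrak p$ for all $u$. Then either $\mathfrak g^{(2)}=0$, or $\mathfrak g$ is one of $\mathfrak{gl}(E)$, $\mathfrak{sl}(E)$, $\mathfrak{sp}(E,\omega)$, $\mathfrak{csp}(E,\omega)$, where $\omega$ is a real symplectic form.*

*ii) If $n\ge4$ and a product satisfies $L_u\in\mathfrak{csp}(E,\omega)$ for all $u$, then $L_u\in\mathfrak{sp}(E,\omega)$ for all $u$.*

*Proof.* i) The commutant of $\mathfrak g$ is a division algebra that is stable under transposition. Its symmetric elements are scalars, because their eigenspaces are invariant. If it were larger than $\mathbb RI$, it would thus contain an invertible skew operator $N$.

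The form $c(u,v,w)=\langle u\circ v,w\rangle$ is totally symmetric, and $c(u,Nv,w)=-c(u,v,Nw)$. Moving $N$ cyclically through the three arguments gives $c(Nu,v,w)=-c(Nu,v,w)$. So $c=0$, a contradiction.

The commutant is therefore $\mathbb RI$, and the complexification of $\mathfrak g$ is irreducible. Now apply Theorem 2.3. In the symplectic cases the complexified algebra determines the line spanned by the symplectic form. This line is thus stable under complex conjugation, and we may choose the form real.

ii) There is a linear form $\alpha$ such that

$$\omega(u\circ v,w)+\omega(v,u\circ w)=\alpha(u)\,\omega(v,w).$$

The cyclic sum of the left-hand side vanishes by commutativity. So $\alpha\wedge\omega=0$, and for $n\ge4$ this implies $\alpha=0$. □

The next lemma is where a unit element enters. The identity (2.3) will be used in both parts of the proof.

**Lemma 2.5.** *Let $E$ carry a product with unit $e$.*

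*i) For every operator $M$ and every $v\in E$,*

$$(M-L_{Me})v=[M,L_v]e. \tag{2.3}$$

*In particular, if $M$ commutes with all $L_v$, then $M=L_{Me}$.*

*ii) If $\mathfrak g$ is self-adjoint, $\mathfrak g^{(2)}=0$ and $L_v\in\mathfrak p$ for all $v$, then $\mathfrak p=\{L_v:v\in E\}$.*

*Proof.* Both sides of (2.3) equal $Mv-v\circ Me$.

For ii), let $S\in\mathfrak p$. After subtracting $L_{Se}$ we may assume that $Se=0$, and we must show that $S=0$. The quadratic maps $a(x)=x^2$ and $b(x)=S(x^2)-2x\circ Sx$ have the Jacobians

$$a'(x)=2L_x\in\mathfrak g,\qquad b'(x)=2\big([S,L_x]-L_{Sx}\big)\in\mathfrak g.$$

The cubic map $b'(x)a(x)-a'(x)b(x)$ has the Jacobian

$$b'(a(x))-a'(b(x))+[b'(x),a'(x)]\in\mathfrak g.$$

This expression vanishes identically, since $\mathfrak g^{(2)}=0$. Differentiate it at $x=e$ in the direction $v$. As $a'(e)=2I$ and $b'(e)=0$, the result is $2b'(v)=0$. Thus $[S,L_v]=L_{Sv}$. The left-hand side is skew and the right-hand side is symmetric, so both vanish. Hence $Sv=L_{Sv}e=0$. □

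## 3 Scaling Families for Regular Cones

Throughout this section $H$ denotes the Hessian of the function under discussion, and $H_u$, $H_{uv}$ denote its directional derivatives. At each point $x$ the formula

$$L_u:=-\tfrac12H^{-1}H_u \tag{3.1}$$

defines a product. Its operators $L_u$ are symmetric for the inner product $\langle u,v\rangle_x:=\langle H(x)u,v\rangle$. For a logarithmically homogeneous function we have $H_x(x)=-2H(x)$, so that $x$ is the unit of the product at $x$.

### 3.1 The Hessian Group of a Convex Function

In this subsection $F$ and $D$ are as in Definition 1.3.

**Lemma 3.1.** *Suppose that all Hessians of $F$ preserve the summands of an orthogonal decomposition $E=\bigoplus E_j$, and let $D_j$ be the projection of $D$ to $E_j$. Then $F(x)=\sum F_j(x_j)$ with $F_j\in\mathcal C^3(D_j)$. If $F$ tends to infinity at the boundary of $D$, then $D=\prod D_j$.*

*Proof.* The mixed second derivatives vanish and the fibres of $D\to D_j$ are convex. So the $E_j$-component of $F'$ depends only on $x_j$. It is a closed form on the convex set $D_j$, and we take for $F_j$ a primitive, with suitable additive constants. If $D\ne\prod D_j$, then $D$ has a boundary point in $\prod D_j$, and $F$ is bounded near that point. □

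Equation (3.3) below says that $F'''$ is parallel for the Hessian metric. The passage from this equation to a Jordan algebra is due to Hildebrand [18]. We include a short derivation.

**Proposition 3.2.** *Let $H(e)=I$ and $H(D)\subset\exp\mathfrak p$, where $\mathfrak g$ is self-adjoint and $\mathfrak g^{(2)}=0$. Suppose that $F'''(e)\ne0$ and that the Hessians have no common invariant subspace other than $0$ and $E$. Then the product at $e$ makes $E$ a simple Euclidean Jordan algebra. If $\mathbf 1$ is its unit, $C$ its cone of squares and $b=e-\mathbf 1$, then $D\subset b+C^\circ$ and*

$$H(x)=P(x-b)^{-1},\qquad F(x)=-c\ln\det(x-b)+\text{an affine function} \tag{3.2}$$

*for some $c>0$.*

*Proof.* For $A\in\exp\mathfrak p$ let $\Pi_A$ be the orthogonal projection of $\Sigma$ with kernel $T_A$. Fix a basis $(v_i)$ of $E$, and consider the linear map

$$\Lambda_A:Q\mapsto\big(\Pi_AQ(v_i,v_j,\cdot,\cdot)\big)_{i,j}$$

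on symmetric 4-linear forms. If $\Lambda_AQ=0$, then $(u,v,w)\mapsto A^{-1}Q(u,v,w,\cdot)$ belongs to $\mathfrak g^{(2)}$ by (2.1). So $\Lambda_A$ is injective, and it has a left inverse depending smoothly on $A$.

We first show that $F\in\mathcal C^4$. The fourth derivatives of $F$ are distributions of order one, and so they can be multiplied by $\mathcal C^1$ functions. Differentiating $\Pi_HH_u=0$ gives $\Pi_HH_{uv}=-(\partial_v\Pi_H)H_u$, which is continuous. Applying the left inverse of $\Lambda_H$ shows that $F''''$ is continuous.

By (2.2), the operator

$$Q(u,v):=H_{uv}-\tfrac12\big(H_uH^{-1}H_v+H_vH^{-1}H_u\big)+H_{u\circ v}$$

lies in $T_H$. The form

$$\langle Q(u,v)w,z\rangle=F''''[u,v,w,z]-2\big(\langle u\circ v,w\circ z\rangle_x+\langle u\circ w,v\circ z\rangle_x+\langle u\circ z,v\circ w\rangle_x\big)$$

is totally symmetric. Hence $Q=0$, by the injectivity of $\Lambda_H$. This equation expresses $F''''$ through lower derivatives, so $F$ is smooth. In terms of (3.1) it reads

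$$\partial_vL_u=[L_v,L_u]-L_{u\circ v}. \tag{3.3}$$

Write $\mu$ for the product, and let operators act on products by

$$(M\cdot\mu)(u,w)=M(u\circ w)-(Mu)\circ w-u\circ(Mw).$$

Then (3.3) says that $\partial_v\mu=L_v\cdot\mu$. Consequently,

$$0=\partial_w\partial_v\mu-\partial_v\partial_w\mu=\big(\partial_wL_v-\partial_vL_w+[L_v,L_w]\big)\cdot\mu=[L_w,L_v]\cdot\mu.$$

Thus $N=[L_w,L_v]$ is a derivation, and it is skew for $\langle\cdot,\cdot\rangle_x$. For any $y$, the number $\langle N(y^2),y\rangle_x$ equals both $2\langle Ny,y^2\rangle_x$ and $-\langle Ny,y^2\rangle_x$. So $\langle Ny,y^2\rangle_x=0$, that is,

$$\langle L_yv,L_{y^2}w\rangle_x=\langle L_yw,L_{y^2}v\rangle_x\qquad\forall v,w.$$

This is the Jordan identity $[L_y,L_{y^2}]=0$, and it holds at every point of $D$.

Next put $W=H^{-1}$. From (3.3) we get $\partial_vL_v=-L_{v^2}$, $\partial_v(v^2)=-v^3$ and $\partial_v(L_{v^2})=-2L_{v^3}$. Therefore

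$$\partial_vW=2L_vW,\qquad \partial_v^2W=2P(v)W,\qquad \partial_v^3W=4\big(L_{v^3}-3L_vL_{v^2}+2L_v^3\big)W.$$

The last bracket vanishes in every real Jordan algebra [8, Proposition II.1.1]. Taylor's formula now gives

$$H(e+v)^{-1}=I+2L_v+P(v)\qquad(e+v\in D), \tag{3.4}$$

where the product is taken at $e$.

By (3.4), an ideal of this algebra is invariant under all Hessians. The product is nonzero, so the algebra is simple. A finite-dimensional simple real Jordan algebra has a unit [29, Chapter IV], and ours is Euclidean because the $L_v$ are symmetric. The right-hand side of (3.4) equals $P(\mathbf 1+v)$. The remaining claims follow from the facts in Section 1.3 and the connectedness of $D$. □

**Theorem 3.3.** *Let $F\in\mathcal C^3(D)$ have positive definite Hessian on an open convex set $D$. There is a decomposition $E=\bigoplus E_j$ such that*

$$F(x)=\sum F_j(x_j),\qquad G(F)=\prod G(F_j),$$

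*and for each $j$ one of the following holds:*

*i) $G(F_j)=Gl^+(E_j)$;*

*ii) $G(F_j)=Sl(E_j)$;*

*iii) $G(F_j)=Sp(E_j,\omega_j)$ for a symplectic form $\omega_j$;*

*iv) $G(F_j)=\mathrm{Aut}(C_j)_0$ for an irreducible symmetric cone $C_j$, and $F_j$ has the form given in (3.2).*

*Proof.* Normalise $H(e)=I$. By Lemma 2.2 i), the group $G(F)$ is connected, its Lie algebra $\mathfrak g$ is self-adjoint, and $H(D)\subset\exp\mathfrak p$. Decompose $E$ into orthogonal irreducible subspaces $E_j$ and apply Lemma 3.1.

Let $\tilde H_j$ be the operator that equals $F_j''$ on $E_j$ and the identity on the other summands. Then $\tilde H_j^{-1}\partial_v\tilde H_j=H^{-1}H_{v_j}$, which lies in $\mathfrak g$ by (2.1). Integration along segments from $e$ shows that $\tilde H_j(x)\in G(F)$. Hence $G(F)=\prod G(F_j)$, and we may assume from now on that $\mathfrak g$ is irreducible.

If $F$ is quadratic, then $G(F)$ is trivial and $n=1$, which is case ii). Otherwise choose the base point so that $F'''(e)\ne0$, normalise again, and apply Lemma 2.4 i).

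The algebra $\mathfrak{csp}$ with $n\ge4$ cannot occur. In that case Lemma 2.4 ii), applied at every point, would give $H^{-1}H_u\in\mathfrak{sp}$ and hence $G(F)\subset Sp$. For $n=2$ we have $\mathfrak{csp}=\mathfrak{gl}$. So if $\mathfrak g^{(2)}\ne0$, we are in one of the cases i)–iii).

If $\mathfrak g^{(2)}=0$, then Proposition 3.2 applies, and $G(F)\subset\mathrm{Aut}(C)_0$. Moreover, $\mathfrak p$ contains $\ln H(x)=-2L_{\ln(x-b)}$ for all $x$ near $e$. So $\mathfrak g$ contains all $L_v$ and their commutators, and $G(F)=\mathrm{Aut}(C)_0$. □

In cases ii) and iii) the determinant of $F_j''$ is constant. The functions in case iii) are potentials of special Kähler metrics; see [10, 28]. Neither case is possible for a barrier.

**Corollary 3.4.** *Let $F$ be a barrier for an irreducible regular cone $K$. Then either $G(F)=Gl^+(E)$, or $K$ is symmetric, $F=-c_1\ln\det+c_0$ and $G(F)=\mathrm{Aut}(K)_0$.*

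*Proof.* By Lemma 3.1 there is only one summand in Theorem 3.3. By (1.2), $\det F''(te)\to\infty$ as $t\to0$, which excludes ii) and iii).

In case iv) we have $K^\circ\subset b+C^\circ$, and equality holds because $F$ tends to infinity at $\partial K$. Comparing vertices gives $b=0$ and $K=C$. Finally, let $t\to\infty$ in the barrier inequality $F'(te)[h]^2\le\nu\|h\|_{te}^2$. This shows that the affine function in (3.2) is constant. □

### 3.2 A Maximum Principle for the Hessians of the Canonical Barrier

We measure the discrepancy between $A,B\in\Sigma_{++}$ by

$$J(A,B):=\operatorname{tr}(AB^{-1})+\operatorname{tr}(BA^{-1})-2n.$$

Put $M=A^{1/2}B^{-1}A^{1/2}$ and $S(A,B):=M-M^{-1}$. If $a_1,\dots,a_n$ are the eigenvalues of $M$, then

$$J=\sum_i\big(a_i+a_i^{-1}-2\big).$$

So $J$ is nonnegative, vanishes only for $A=B$, and is invariant under simultaneous congruence. The sublevel sets of $J(A,\cdot)$ are compact, locally uniformly in $A$. The gradient of $J(\cdot,B)$ at $I$ is $S(I,B)=B^{-1}-B$.

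**Lemma 3.5.**

*i) $\|S\|^2\ge J(J+4)/n$.*

*ii) Let $A_t$ and $B_t$ be geodesics, and put $U=A_t^{-1/2}\dot A_tA_t^{-1/2}$. Then*

$$\frac{d^2}{dt^2}J(A_t,B_t)\ge\frac{\|[S,U]\|^2}{2(J+4)},$$

*where $S$ and $J$ are evaluated at $(A_t,B_t)$.*

*iii) The function $J(A,\cdot)$ is strictly convex along nonconstant geodesics.*

*Proof.* Put $j_i=a_i+a_i^{-1}-2$ and $s_i=a_i-a_i^{-1}$. Then $s_i^2=j_i^2+4j_i$. Hence $\|S\|^2\ge J^2/n+4J$, which implies i).

For ii) we may take $t=0$. After a congruence we may assume that $A_t=\exp(tU)$ and $B_t=m^{-1}\exp(tV)m^{-1}$, where $m=\operatorname{Diag}(m_i)$, $m_i=\sqrt{a_i}$ and $V\in\Sigma$. The second derivative equals

$$\|Um-mV\|^2+\|m^{-1}U-Vm^{-1}\|^2=\sum_{i,k}\Big(1+\frac1{a_ia_k}\Big)(m_kU_{ik}-m_iV_{ik})^2. \tag{3.5}$$

For $U=0$ this proves iii). For $i<k$, the Cauchy–Schwarz inequality gives

$$(m_kU_{ik}-m_iV_{ik})^2+(m_iU_{ik}-m_kV_{ik})^2\ge\frac{(a_i-a_k)^2}{a_i+a_k}U_{ik}^2.$$

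We also have

$$(a_i-a_k)\Big(1+\frac1{a_ia_k}\Big)=s_i-s_k,\qquad (a_i+a_k)\Big(1+\frac1{a_ia_k}\Big)=j_i+j_k+4\le J+4.$$

So (3.5) is at least $\sum_{i<k}(s_i-s_k)^2U_{ik}^2/(J+4)$, which is the claimed bound. □

Now let $\mathcal Y$ be a scaling family. By compactness and Lemma 3.5 iii), the function $J(A,\cdot)$ has a unique minimiser $B(A)$ on $\mathcal Y$, and $B(A)$ depends continuously on $A$. Let $H=\Phi''$ be the Hessian of the canonical barrier of a regular cone $K$, and define

$$\rho(x):=\min_{B\in\mathcal Y}J(H(x),B)\qquad(x\in K^\circ).$$

This function is continuous and constant on rays. It vanishes exactly where $H(x)\in\mathcal Y$. For a $\mathcal C^2$ function $\varphi$ we write

$$\Delta\varphi:=\operatorname{tr}(H^{-1}\varphi''),\qquad\|\varphi'\|_*:=\langle H^{-1}\varphi',\varphi'\rangle^{1/2}.$$

The following inequality is the central step of the paper. Its constant depends neither on $K$ nor on $\mathcal Y$.

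**Proposition 3.6.** *Let $\varphi$ be a $\mathcal C^2$ function such that $\rho\le\varphi$ near $x$ and $\rho(x)=\varphi(x)>0$. Then, at $x$, we have $\Delta\varphi\ge0$ and*

$$\Big(\frac{\Delta\varphi}{\varphi}\Big)^{1/2}+\frac{\|\varphi'\|_*}{\varphi}\ge\frac2n. \tag{3.6}$$

*Proof.* Normalise $H(x)=I$, and write $\rho=\rho(x)$ and $S=S(I,B(I))$. Since $\mathcal Y$ contains all positive multiples of $B(I)$, minimality gives $\operatorname{tr}S=0$. Fix $v\in E$, and for small $t$ put $A_\pm=H(x\pm tv)$ and $B_\pm=B(A_\pm)$.

We begin with the first derivative. As $\rho\le J(I,B_+)$ and $B_+\to B(I)$, we have

$$\varphi(x+tv)-\varphi(x)\ge J(A_+,B_+)-J(I,B_+)=t\,S\bullet H_v+o(t).$$

This holds for both signs of $t$. Hence

$$\varphi'(x)[v]=S\bullet H_v=-2\,S\bullet L_v. \tag{3.7}$$

For the second derivative, join $A_-$ to $A_+$ and $B_-$ to $B_+$ by geodesics parametrised by $[-1,1]$. Their midpoints are $\bar A=A_-\#A_+$ and $\bar B=B_-\#B_+\in\mathcal Y$. As $t\to0$ the geodesics converge uniformly to $I$ and to $B(I)$, and the velocity of the first one is $tH_v+o(t)$, also uniformly. The bound in Lemma 3.5 ii) does not involve the velocity of the second one. It therefore gives

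$$J(A_+,B_+)+J(A_-,B_-)-2J(\bar A,\bar B)\ge t^2\frac{\|[S,H_v]\|^2}{2(\rho+4)}+o(t^2).$$

Expanding the equation $\bar AA_-^{-1}\bar A=A_+$ shows that $\bar A=I+\frac{t^2}2(H_{vv}-H_v^2)+o(t^2)$. Since $J(I,\bar B)\ge\rho$ and $\bar B\to B(I)$, it follows that

$$2J(\bar A,\bar B)\ge2\rho+t^2\,S\bullet(H_{vv}-H_v^2)+o(t^2).$$

Add the last two inequalities and use $J(A_\pm,B_\pm)\le\varphi(x\pm tv)$. The result is

$$\varphi''(x)[v,v]\ge S\bullet(H_{vv}-H_v^2)+\frac{2\|[S,L_v]\|^2}{\rho+4}. \tag{3.8}$$

Let $(v_i)$ be an orthonormal basis. Differentiating $\ln\det H=2\Phi+\text{const}$ twice gives $\operatorname{tr}H_{uw}-\operatorname{tr}(H_uH_w)=2\langle u,w\rangle$. By the symmetry of the derivatives of $\Phi$, this says that

$$\sum_i\big(H_{v_iv_i}-H_{v_i}^2\big)=2I.$$

Summing (3.8) over the basis and using $\operatorname{tr}S=0$, we find

$$\Delta\varphi\ge\frac2{\rho+4}\sum_i\|[S,L_{v_i}]\|^2. \tag{3.9}$$

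It remains to use the unit $x$ of the product, for which $\langle x,x\rangle=n$. A skew operator $N$ satisfies $\|Nx\|^2\le\frac n2\|N\|^2$. So (2.3) and (3.9) yield

$$\|S-L_{Sx}\|^2=\sum_i\|[S,L_{v_i}]x\|^2\le\frac n4(\rho+4)\Delta\varphi.$$

By (3.7), we also have $|S\bullet L_{Sx}|\le\frac{\sqrt n}2\|S\|\,\|\varphi'\|_*$. Thus

$$\|S\|^2=S\bullet(S-L_{Sx})+S\bullet L_{Sx}\le\frac{\sqrt n}2\|S\|\Big(\sqrt{(\rho+4)\Delta\varphi}+\|\varphi'\|_*\Big).$$

Lemma 3.5 i) gives $\|S\|\ge\sqrt{\rho(\rho+4)/n}>0$, and hence

$$\frac2n\sqrt{\rho(\rho+4)}\le\sqrt{(\rho+4)\Delta\varphi}+\|\varphi'\|_*.$$

Division by $\sqrt{\rho(\rho+4)}$, which is at least $\rho=\varphi(x)$, proves (3.6). □

**Theorem 3.7.** *Let $K$ be a regular cone of dimension $n\ge2$. A scaling family tracks $K$ if and only if it contains $\Phi''(x)$ for every $x\in K^\circ$.*

*Proof.* The "if" part is clear. For the converse we construct a comparison function. Put

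$$\ell(x):=-\Phi'(e)[x],\qquad \ell_*(x):=-\Phi'(x)[e],\qquad\psi:=\tfrac12(\ln\ell+\ln\ell_*).$$

The function $\psi$ is constant on rays, and $\ell\ell_*\ge\chi$ by (1.1).

Let $\alpha=\ell'/\ell$ and $\beta=\ell_*'/\ell_*$. The linear function $\ell$ is nonnegative on $\{x+h:\|h\|_x\le1\}\subset K$, so $\|\alpha\|_*\le1$. By (1.1) we have $\|\ell_*'\|_*=\|e\|_x\le\ell_*$, so $\|\beta\|_*\le1$. Further, $\Delta\ell=0$ and

$$\Delta\ell_*=-\operatorname{tr}(H^{-1}H_e)=-2\Phi'(x)[e]=2\ell_*.$$

It follows that

$$\|\psi'\|_*\le1,\qquad\Delta\psi=1-\tfrac12\big(\|\alpha\|_*^2+\|\beta\|_*^2\big)\le1-\|\psi'\|_*^2.$$

The function $\theta:=\exp(\psi/n^2)$ therefore satisfies

$$\theta\ge\chi^{1/(2n^2)},\qquad\|\theta'\|_*\le\theta/n^2,\qquad\Delta\theta\le\theta/n^2. \tag{3.10}$$

Suppose that $\mathcal Y$ tracks $K$, and take $F=\Phi$ in (1.3). Any $T\in\mathcal Y$ can be rescaled so that the extreme eigenvalues of $T^{-1}H(x)$ are reciprocal. This shows that $\rho\le2n\sqrt\kappa$. Hence $\rho/\theta\to0$ as $\chi\to\infty$.

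A point with $|x|_e=1$ and $\chi(x)\le R$ lies in $(e/R+K)\cap(e-K)$, which is a compact subset of $K^\circ$. So if $\rho$ is not identically zero, then $\rho/\theta$ attains a positive maximum $\lambda$. Apply Proposition 3.6 to $\varphi=\lambda\theta$ at a maximiser. By (3.10) we get

$$\frac1n+\frac1{n^2}\ge\frac2n,$$

which is false for $n\ge2$. Thus $\rho\equiv0$. □

In particular, there is a smallest scaling family that tracks $K$. Every Hessian of the canonical barrier is a limit of iterated geometric means of multiples of Hessians of any other barrier for $K$.

### 3.3 Classification of the Hulls of Tracking Families

We can now prove our main theorem.

**Theorem 3.8.** *Let $K$ be a regular cone of dimension $n\ge2$, and let $\mathcal Y$ be a scaling family that tracks $K$.*

*i) There are decompositions $E=\bigoplus E_j$ and $K=\bigoplus K_j$ such that the hull of $\mathcal Y$ consists of the block diagonal forms $\bigoplus T_j$ with $T_j\in\mathcal Y_j$. For each $j$, either $\mathcal Y_j$ is the set of all positive definite forms on $E_j$, or $K_j$ is an irreducible symmetric cone and $\mathcal Y_j=\mathcal N(K_j)$. Conversely, every set of this form is a scaling family that tracks $K$.*

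*ii) If $K$ is irreducible and $\mathcal Y$ has empty interior in $\Sigma_{++}$, then $K$ is symmetric and $\mathcal Y=\mathcal N(K)$.*

*Proof.* By Theorem 3.7, $\mathcal Y$ contains all Hessians of $\Phi$. Normalise $\Phi''(e)=I$, and write the hull as $\exp\mathfrak p$ with $\mathfrak g$ self-adjoint. The product of $\Phi$ at $e$ has the unit $e$, and all its operators $L_v$ lie in $\mathfrak p$.

Decompose $E$ into orthogonal $\mathfrak g$-irreducible subspaces $E_j$. By Lemma 3.1, $\Phi=\sum\Phi_j$ and $K=\bigoplus K_j$. The product is the direct sum of products on the $E_j$, whose units are the components $e_j$ of $e$.

Let $\mathfrak g_j$ be the ideal of those elements of $\mathfrak g$ that vanish on $E_k$ for all $k\ne j$. It contains $L_v$ for $v\in E_j$. Since $\mathfrak g$ is self-adjoint, the orthogonal complement of $\bigoplus\mathfrak g_j$ in $\mathfrak g$ is also an ideal, and so it commutes with $\bigoplus\mathfrak g_j$. By Lemma 2.5 i), each of its elements has the form $L_v$, and thus lies in $\bigoplus\mathfrak g_j$. The complement is therefore zero, and $\mathfrak g=\bigoplus\mathfrak g_j$.

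Each $\mathfrak g_j$ is self-adjoint and irreducible on $E_j$, and $L_{e_j}$ is the identity of $E_j$. The identity is neither traceless nor in a symplectic algebra. So Lemma 2.4 leaves two possibilities: $\mathfrak g_j=\mathfrak{gl}(E_j)$ or $\mathfrak g_j^{(2)}=0$. In the first case, $\exp\mathfrak p_j$ consists of all positive definite forms on $E_j$.

In the second case, Lemma 2.5 ii) gives $\mathfrak p_j=\{L_v:v\in E_j\}$. We may assume that $\mathfrak g$ was chosen to be $\mathfrak p+[\mathfrak p,\mathfrak p]$, as this does not change $\mathfrak p$. Then $\mathfrak g_j$ is generated by $\mathfrak p_j$. A subspace invariant under all Hessians of $\Phi_j$ is invariant under the $L_v$, hence under $\mathfrak g_j$, and so it is $0$ or $E_j$. Proposition 3.2 thus applies to $\Phi_j$, with $b=0$. It shows that $K_j$ lies in an irreducible symmetric cone, on whose interior $\Phi_j$ extends smoothly. The two cones coincide, because $\Phi_j$ tends to infinity at $\partial K_j$. Hence $\exp\mathfrak p_j=\mathcal N(K_j)$.

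Conversely, a set of the stated form is a scaling family, and it contains the Hessians of a sum of barriers for the $K_j$. This proves i).

In ii) there is only one summand. The hull is not $\Sigma_{++}$, since $\mathcal Y$ has interior points relative to its hull. So $K$ is symmetric, and by (3.2),

$$\mathcal Y\subset\exp\mathfrak p=\mathcal N(K)=\Phi''(K^\circ)\subset\mathcal Y.\qquad\square$$

## 4 Discussion of Implications

Theorem 3.8 can be read as a lower bound. Let $K$ be irreducible and not symmetric, let $F$ be any barrier for $K$, and let $\mathcal Y$ be any scaling family with empty interior. Then there are $c>0$ and points $x_k\in K^\circ$ with $\chi(x_k)\to\infty$ such that

$$\operatorname{cond}\big(T^{-1}F''(x_k)\big)\ge c\,\chi(x_k)^{1/n^2}\qquad\forall T\in\mathcal Y. \tag{4.1}$$

In Tunçel's framework, a scaling that is admissible with parameter $\xi$ at the pair $(x,-F'(x))$ satisfies $\xi^{-1}F''(x)\preceq T\preceq\xi F''(x)$; see [7, equation (15)]. By (4.1), there is no finite $\xi$ for which such scalings can always be chosen in $\mathcal Y$.

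In terms of groups, we obtain a version of Corollary 3.4 for scalings that need not be Hessians.

**Corollary 4.1.** *Let $F$ be a barrier for an irreducible regular cone $K$ of dimension $n\ge2$. Let $T:K^\circ\to\Sigma_{++}$ be continuous, and suppose that*

$$\operatorname{cond}\big(T(x)^{-1}F''(x)\big)=o\big(\chi(x)^{1/n^2}\big)\qquad\text{as }\chi(x)\to\infty.$$

*Let $G$ be the closed group generated by the positive scalars and the operators $T(x)^{-1}T(y)$. Then either $G=Gl^+(E)$, or $K$ is symmetric, $G=\mathrm{Aut}(K)_0$ and every $T(x)$ lies in $\mathcal N(K)$.*

*Proof.* Normalise $T(e)=I$, and apply Lemma 2.2 i) to the positive multiples of the $T(x)$. The resulting set $\exp\mathfrak p$ is a scaling family that tracks $K$. If it has interior points, then $\mathfrak g\supset\Sigma+[\Sigma,\Sigma]=\mathfrak{gl}(E)$. Otherwise $K$ is symmetric and $\exp\mathfrak p=\mathcal N(K)$. This set lies in $G$ and contains its generators. So $G$ is the Hessian group of $-\ln\det$, which is $\mathrm{Aut}(K)_0$. □

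Hauser [13] observed that the axioms of self-scaledness are partly redundant. On an irreducible cone, any restriction at all on the Hessian group can replace them. The equivalence of i) and v) below is the known classification [13, 14, 15, 30].

**Corollary 4.2.** *For a logarithmically homogeneous barrier $F$ on an irreducible regular cone $K$ of dimension $n\ge2$, the following are equivalent:*

*i) $F$ is self-scaled;*

*ii) for some regular cone $C$, the cone $F''(x)C$ does not depend on $x$;*

*iii) the geometric mean of any two Hessians of $F$ is a Hessian of $F$;*

*iv) $G(F)\ne Gl^+(E)$;*

*v) $K$ is symmetric and $F=-c_1\ln\det+c_0$.*

*Proof.* That i) implies ii) and iii) is shown in [25], and that v) implies i) follows from [12]. Corollary 3.4 shows that iv) implies v). Under ii) the group $G(F)$ preserves $C$, so iv) holds.

Assume iii). If $F''(x)$ stays in a compact subset of $\Sigma_{++}$, then $x$ is bounded, since $\|x\|_x^2=\nu$. It also stays away from $\partial K$, by (1.1). So the Hessians form a closed set, and hence a scaling family. This family is a $\mathcal C^1$ image of an $n$-dimensional set, so it has empty interior. With $F''(e)=I$, its hull is a proper closed subset $\exp\mathfrak p$ of $\Sigma_{++}$. By Theorem 2.1 the hull is invariant under congruence by $G(F)$. Since $Gl^+(E)$ acts transitively on $\Sigma_{++}$, iv) follows. □

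Finally, we return to the Kronecker products of semidefinite programming. Scalings of this shape, even approximate ones, determine the cone.

**Corollary 4.3.**

*i) Let $E$ be the space of symmetric $k\times k$ matrices, $k\ge2$. The family of operators $X\mapsto WXW$ with $W$ positive definite tracks no regular cone other than the positive and the negative semidefinite cone.*

*ii) Let $E=\mathbb R^p\otimes\mathbb R^q$ with $p,q\ge2$. The family of operators $A\otimes B$ with $A,B$ positive definite tracks no regular cone.*

*Proof.* Each family is its own hull, has empty interior, and admits no common block decomposition. If it tracks $K$, then Theorem 3.8 i) shows that $K$ is symmetric and that the family is $\mathcal N(K)$.

In case i), $\mathrm{Aut}(K)_0$ is then the group of congruences by $Gl_k^+(\mathbb R)$. So its orbit $K^\circ$ consists of the nonsingular matrices of one signature. Such a set is convex only if the signature is definite.

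In case ii) the family has dimension

$$\frac{p(p+1)}2+\frac{q(q+1)}2-1=pq+\frac{(p-q)^2+p+q}2-1>pq,$$

whereas $\mathcal N(K)$ has dimension $pq$. □

## 5 Concluding Remarks

Closure under the geometric mean is essential in Theorem 3.8. The Hessians of any logarithmically homogeneous barrier depend on only $n$ parameters. For the canonical barrier of a homogeneous cone they even form an orbit of a triangular group. Our results do not exclude structure of this kind, or sparse and low-rank structure, and they are not lower bounds on running time.

Two questions remain open. First, we do not know the best exponent in (1.3). It cannot exceed $2$, since by (1.2) the multiples of one fixed operator achieve $\kappa=O(\chi^2)$. It would be useful to know whether $1/n^2$ can be replaced by an absolute constant.

Second, for an irreducible cone that is not symmetric we have shown that a tracking family has interior points, but not that it is all of $\Sigma_{++}$. The stronger conclusion follows at once if the family is the intersection of $\Sigma_{++}$ with an algebraic set, or if it is a complete totally geodesic submanifold. We do not know whether it holds in general.
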